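# Almost Sure Linear Regret in Gaussian Process Optimization with Information Bonuses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme for noisy global optimization that maximizes the posterior mean of a Gaussian process plus a bonus depending on the posterior variance. We prove that if the bonus pays a bounded price for information, the queries converge to an interior local maximizer with probability zero. This holds in every dimension, at every positive noise level, and for every sufficiently smooth nondegenerate prior, including the squared exponential one. Consequently GP-MI, variance and information gain bonuses with a fixed weight, and the greedy rule all have linear regret almost surely whenever the maximizer is interior. The threshold is sharp: a price that grows to infinity, however slowly, gives sublinear regret almost surely.

## 1 Introduction

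Tuning a physical system, a price or a learning algorithm often means maximizing an unknown function from noisy evaluations. Gaussian process (GP) methods choose each query by adding an exploration bonus to the posterior mean, and a basic question is how large this bonus must be. GP-UCB [15] uses the posterior standard deviation with a growing coefficient. On smooth priors its cumulative regret is of order $\sqrt T$ up to logarithmic factors [6, 17], matching the lower bound of [13]. Contal, Perchet and Vayatis [3] proposed much smaller bonuses, of the order of the posterior variance, that is, of the information a query brings. Their GP-MI algorithm came with a polylogarithmic regret bound. Their erratum withdraws this bound, notes that the experiments are nonetheless very good, and reports that scenarios with linear regret can be built. It leaves open whether such failures are exceptional.

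The literature on insufficient exploration does not settle this. Incomplete learning is known to occur *with positive probability* for discounted bandits [12], for certainty-equivalent control and pricing [9, 4, 7], and for the greedy rule in structured bandits [14]. GP-UCB with a constant coefficient can have linear *expected* regret [16]. All these results are compatible with success on nearly every run. The closest observation we know is due to Pearlmutter [11], for a one-dimensional quadratic. He notes that queries with too little total spread converge to a wrong point, and sees greedy runs behave this way in simulation.

We prove that failure has probability one, for nonparametric priors in any dimension and for a class of bonuses that contains both algorithms of [3]. It does not come from a missed peak: the algorithm stops short of the top of whichever peak it climbs. We then show that slightly larger bonuses succeed.

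Section 2 defines the model and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses their scope.

## 2 Gaussian process optimization and information bonuses

### 2.1 Sequential optimization and cumulative regret

Let $\mathcal X$ be a compact subset of an open ball $D\subset\mathbb R^d$, and let $x^\star$ maximize $f$ on $\mathcal X$. In round $t$ we choose $x_t\in\mathcal X$ and observe $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The instantaneous and cumulative regrets are
$$r_t=f(x^\star)-f(x_t),\qquad R_T=\sum_{t\le T}r_t .$$

### 2.2 The Gaussian process framework

**Prior assumption on $f$.** Throughout, $f$ is a GP on $D$ with any mean and with a kernel $k$ satisfying $k(x,x)\le1$. We assume:

- **(A1)** $f$ is a Gaussian element of the Sobolev space $\mathbb H=H^\rho(D)$ for some $\rho>3+d/2$.
- **(A2)** At each $x\in\mathcal X$, the distinct partial derivatives of $f$ of orders $0,1,2$ form a nondegenerate Gaussian vector. Also, $\operatorname{Var}(f(x)-f(x'))>0$ for $x\ne x'$.

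Both conditions hold for the squared exponential (RBF) kernel and for Matérn kernels with $\nu>3+d/2$. The norm $\|\cdot\|$ of $\mathbb H$ dominates the $C^3$ norm up to a constant. The maximizer $x^\star$ is almost surely unique [8, Lemma 2.6].

**Bayesian inference.** Let $\mathcal F_t$ be the information available just before $y_t$ is observed, including $x_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The posterior has mean $\mu_t$, kernel $k_t$ and variance $\sigma_t^2$. With $v_t=\sigma_t^2(x_t)$, it evolves by
$$\mu_{t+1}=\mu_t+\xi_te_t,\qquad k_{t+1}=k_t-e_t\otimes e_t,\qquad e_t=\frac{k_t(\cdot,x_t)}{\sqrt{\sigma^2+v_t}},\tag{1}$$
where the innovation $\xi_t$ is standard normal and independent of $\mathcal F_t$.

### 2.3 Bounded information bonuses

After any finite initial design, the generic scheme of [3] selects
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}U_t(x),\qquad U_t=\mu_t+\phi_t ,\tag{2}$$
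with any measurable rule for ties. We call $\phi_t$ a **bounded information bonus** if $\phi_t=\psi_t(\sigma_t^2)$ for $\mathcal F_t$-measurable functions $\psi_t$ on $[0,1]$ such that, almost surely as $t\to\infty$,
$$\|\psi_t\|_{C^3}=O(1),\qquad\|\psi_{t+1}-\psi_t\|_{C^2}=O(v_t+1/t).\tag{3}$$

For a constant $\lambda$, examples are the greedy rule $\phi_t=0$, the variance bonus $\lambda\sigma_t^2$ of [3, Corollary 1], and the information gain bonus $\frac\lambda2\log(1+\sigma_t^2/\sigma^2)$. GP-MI uses
$$\psi_t(u)=\sqrt\alpha\Big(\sqrt{u+\widehat\gamma_{t-1}}-\sqrt{\widehat\gamma_{t-1}}\Big),\qquad\widehat\gamma_t=\sum_{s\le t}v_s .$$
It satisfies (3), since $\widehat\gamma_t\ge v_1>0$ and $\widehat\gamma_t-\widehat\gamma_{t-1}=v_t$.

## 3 Main Results

### 3.1 Generic optimization scheme

**Theorem 1 (Almost sure failure).** *Run (2) with a bounded information bonus. Almost surely:*

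1. *the queries do not converge to a local maximizer of $f$ in the interior of $\mathcal X$;*
2. *$r_t$ converges to a limit $r_\infty$, and $r_\infty>0$ whenever $x^\star$ is interior.*

**Corollary 1 (GP-MI with RBF kernel).** *For all $d\ge1$, $\alpha>0$ and $\sigma>0$, GP-MI satisfies $\lim R_T/T>0$ almost surely on the event that $x^\star$ is interior.*

An almost sure statement survives conditioning on any event of positive probability. In particular, the failure persists on sample paths with a single peak.

### 3.2 The threshold for sufficient exploration

There are two natural ways to enlarge the variance bonus: let its weight grow, or lower its exponent. Either one changes the outcome.

**Theorem 2 (Sharpness).**

1. *Suppose that $\frac12\lambda_t\sigma_t^2\le\phi_t\le\lambda_t\sigma_t^2$ for large $t$, where $\lambda_t\to\infty$ and $\lambda_t=O(\sqrt t)$. Then $R_T/T\to0$ almost surely.*
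2. *Let $\phi_t=\lambda\sigma_t^q$ with $0<q\le2$ and $\lambda\ge2$. Then $r_t\to r_\infty$ almost surely, and $\mathbb E r_\infty\le C\lambda^{-1}\log\lambda$ with $C$ independent of $\lambda$. If $q<2$, then $\Pr[x^\star\text{ is interior and }r_\infty>0]\to0$ as $\lambda\to\infty$.*

**Corollary 2 (Zero–one law).** *Let $\phi_t=\lambda_t\sigma_t^2$, where $\lambda_t\ge0$ is deterministic and nondecreasing with increments $O(1/t)$. On the event that $x^\star$ is interior, the regret is almost surely sublinear if $\lambda_t\to\infty$, and almost surely linear otherwise.*

## 4 Theoretical analysis

The proof of Theorem 1 follows the gradient of the posterior variance at the current query. Each move of the algorithm is proportional to this gradient, and the gradient is itself multiplied by a random matrix in each round. When the value of $f$ is known much better than its slope, this multiplicative noise drives the gradient to zero, and the queries freeze before the slope is learned. We show that this trap holds with probability at least $1/2$, and that a successful run cannot avoid it. Stabilization by multiplicative noise, and its analysis through moments of order below one, are classical [5]. The difficulty here is that different directions evolve on unrelated time scales and perturb one another.

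In Sections 4.1–4.4 we rescale $f$ so that $\sigma=1$. Euclidean norms of vectors, matrices and tensors are written $|\cdot|$. The constants $c,C$ may change from line to line.

### 4.1 Analysis of an arbitrary policy

Put $w_t=\sigma_t^2$, $\eta_t=\|e_t\|$, and
$$\sigma_{t,j}(x)=\big(\mathbb E_t|\nabla^j(f-\mu_t)(x)|^2\big)^{1/2},\qquad 0\le j\le3 .$$
By (1), $\mathbb E_t\|f-\mu_t\|^2$ decreases by $\eta_t^2$ in round $t$. Together with Cauchy–Schwarz, this gives
$$\sum_t\eta_t^2\le C,\qquad cv_t\le\eta_t\le C\sqrt{v_t}.\tag{4}$$
The $\sigma_{t,j}$ are bounded by $C$ and nonincreasing in $t$. They satisfy
$$\begin{gathered}|\sigma_{t,j}(x)-\sigma_{t,j}(x')|\le|x-x'|\sup_{[x,x']}\sigma_{t,j+1}\quad(j\le2),\\ |\nabla^je_t|\le\sigma_{t,j}\sqrt{v_t},\qquad|\nabla^3w_t|\le C(\sigma_{t,0}+\sigma_{t,1}).\end{gathered}\tag{5}$$

For a continuous linear functional $L$ and a function $\chi\neq0$ in the reproducing kernel space of $k$,
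$$\operatorname{Var}_t(Lf)\ge\frac{(L\chi)^2}{\|\chi\|_k^2+\sum_{s<t}\chi(x_s)^2}.\tag{6}$$
This is Cauchy–Schwarz applied to $\operatorname{Var}_t(Lf)=\min_u\{\|L-\sum_su_s\delta_{x_s}\|_{k,*}^2+|u|^2\}$, where $\|\cdot\|_{k,*}$ is the dual norm. It holds for every design and all $L,\chi$ simultaneously. Taking $\chi=k(\cdot,x_t)$ gives $v_t\ge c/t$, so the term $1/t$ in (3) may be dropped.

The martingale $\mu_t$ converges almost surely in $\mathbb H$, and $k_t$ converges by (1) and (4). Passing to the limit in conditional characteristic functions shows that, given $\mathcal F_\infty$, $f$ is Gaussian with mean $\mu_\infty$ and kernel $k_\infty$. Considering countable dense subsets, we find that almost surely $f=\mu_\infty$ on $\{\sigma_\infty=0\}$ and $\nabla f=\nabla\mu_\infty$ on $\{\sigma_{\infty,1}=0\}$. Since $v_t\to0$, every accumulation point of the queries lies in $\{\sigma_\infty=0\}$.

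**Lemma 1.** *For a bounded information bonus, and for $\phi_t=\lambda\sigma_t^q$, the sequence $f(x_t)$ converges almost surely.*

*Proof.* Let $x,x'$ be accumulation points. Both $v_t$ and $\sigma_t(x')$ tend to zero, so $\phi_t(x_t)-\phi_t(x')\to0$. Along a subsequence converging to $x$, the inequality $U_t(x_t)\ge U_t(x')$ gives $f(x)\ge f(x')$. By symmetry, $f$ is constant on the set of accumulation points. ∎

Define the event
$$\mathcal A=\big\{x_t\to x_\infty\in\operatorname{int}\mathcal X\ \text{ and }\ \Pr[x_\infty\text{ is a local maximizer of }f\mid\mathcal F_\infty]>0\big\}.$$
It belongs to $\mathcal F_\infty$. Up to a null set, it contains the event that the queries converge to an interior local maximizer. Our goal is $\Pr[\mathcal A]=0$.

We first show that a policy cannot locate a maximum without learning the whole Hessian there. We use two standard facts, valid under (A1) and (A2) [1, Proposition 6.5 and Theorem 6.4]. Almost surely, all interior critical points of $f$ are nondegenerate. Moreover, for bounded continuous $F$ the Kac–Rice formula holds:
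$$\mathbb E\sum_{x:\nabla f(x)=0}F(\nabla^2f(x))=\int\mathbb E\big[|\det\nabla^2f(x)|\,F(\nabla^2f(x))\,\big|\,\nabla f(x)=0\big]\,p_x(0)\,dx .$$
Here $x$ ranges over $\operatorname{int}\mathcal X$, and $p_x$ is the density of $\nabla f(x)$.

**Lemma 2.** *For any policy, almost surely on $\mathcal A$,*
$$\sigma_{\infty,1}(x_\infty)=\sigma_{\infty,2}(x_\infty)=0,\qquad\nabla^2\mu_\infty(x_\infty)\prec0,$$
$$\liminf_t tv_t\ge1,\qquad\sum_t|x_t-x_\infty|^4=\infty .$$

*Proof.* On $\mathcal A$, the law of $\nabla f(x_\infty)$ given $\mathcal F_\infty$ is Gaussian and has an atom at $0$. It is therefore the point mass at $0$. So $\sigma_{\infty,1}(x_\infty)=0$, and $x_\infty$ is almost surely critical.

Apply Kac–Rice with a weight lying between the indicators of $\{|\det|\le\epsilon\}$ and $\{|\det|\le2\epsilon\}$. By (A2), the conditional determinant has no atom at zero. Dominated convergence gives
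$$\Pr\big[\mathcal A,\ |\det\nabla^2f(x_\infty)|\le\epsilon\big]=o(\epsilon).\tag{7}$$

Suppose that $\sigma_{\infty,2}(x_\infty)>0$ on a part of $\mathcal A$ of positive probability. There, given $\mathcal F_\infty$, write $\nabla^2f(x_\infty)=X+ZQ$, where $Q\ne0$ is a fixed symmetric matrix and $Z$ is standard normal and independent of $X$. With positive probability, $X+zQ\prec0$ for some $z$. For such $X$, simultaneous diagonalization shows that $z\mapsto\det(X+zQ)$ has a real root. Hence
$$\liminf_{\epsilon\to0}\epsilon^{-1}\Pr\big[|\det(X+ZQ)|\le\epsilon\mid X,\mathcal F_\infty\big]>0 .$$
By Fatou's lemma this contradicts (7). Thus $\sigma_{\infty,2}(x_\infty)=0$, and $\nabla^2\mu_\infty(x_\infty)=\nabla^2f(x_\infty)\prec0$.

By (A2), the derivatives of $\chi$ at $x_\infty$ up to order two can be prescribed freely in (6). Taking $\chi(x_\infty)=1$ gives $\liminf tv_t\ge1$. Taking $\chi(x_\infty)=0$, $\nabla\chi(x_\infty)=0$ and $\nabla^2\chi(x_\infty)\ne0$ shows that $\sum|x_t-x_\infty|^4<\infty$ would force $\sigma_{\infty,2}(x_\infty)>0$. ∎

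### 4.2 Local dynamics of the generic scheme

From now on the bonus is a bounded information bonus. Let $G_t(x)$ be the posterior covariance matrix of $\nabla f(x)$, and set
$$a_t=\operatorname{tr}G_t(x_t),\qquad b_t=\sigma_{t,2}(x_t),\qquad\Xi_t=(1+|\xi_t|)^3,$$
$$g_t=\tfrac12\nabla w_t(x_t),\qquad M_t=\tfrac12\nabla^2w_t(x_t),\qquad H_t=-\nabla^2U_t(x_t).$$
Thus $v_t$ measures the uncertainty about the value at the query, and $a_t$ the uncertainty about the slope. By (6), $a_t>0$.

Differentiating $w_t$ gives $\frac12\nabla w_t=\operatorname{Cov}_t(\nabla f,f)$ and $\frac12\nabla^2w_t=G_t+\operatorname{Cov}_t(\nabla^2f,f)$. In particular $g_t=\sqrt{1+v_t}\,\nabla e_t(x_t)$, and
$$|g_t|\le\min\{\sqrt{a_tv_t},\,C\eta_t\},\qquad|M_t|\le a_t+\min\{b_t\sqrt{v_t},\,C\eta_t\}.\tag{8}$$

**Lemma 3.** *Almost surely on $\mathcal A$, $a_t,b_t,v_t\to0$ and $H_t$ converges to a positive definite matrix. Moreover, with random implied constants,*
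$$x_{t+1}=x_t+\xi_tH_t^{-1}g_t+O(\eta_t|g_t|\Xi_t),\tag{9}$$
$$g_{t+1}=\frac{g_t}{1+v_t}+\xi_tM_tH_t^{-1}g_t+O\Big(\big[(|M_t|+v_t)\eta_t+(\sqrt{a_t}+\sqrt{v_t})|g_t|\big]|g_t|\Xi_t\Big),\tag{10}$$
$$v_{t+1}=\frac{v_t}{1+v_t}+2\xi_tg_t^\top H_t^{-1}g_t+O\big((a_t+\eta_t)|g_t|^2\Xi_t\big).\tag{11}$$

*Proof.* The limits follow from Lemma 2, (5), (8) and the identity
$$H_t=-\nabla^2\mu_t(x_t)-2\psi_t'(v_t)M_t-4\psi_t''(v_t)g_tg_t^\top.\tag{12}$$
Since $w_{t+1}=w_t-e_t^2$, at the point $x_t$ we have
$$w_{t+1}=\frac{v_t}{1+v_t},\qquad\tfrac12\nabla w_{t+1}=\frac{g_t}{1+v_t},\qquad\tfrac12\nabla^2w_{t+1}=M_t+O(|g_t|^2+v_t\eta_t).\tag{13}$$

For large $t$, $\nabla U_t(x_t)=0$. Subtracting this from $\nabla U_{t+1}(x_t)$ and using (3) gives
$$\nabla U_{t+1}(x_t)=\big(\xi_t+O(v_t(1+|\xi_t|))\big)g_t .$$
The left side equals $\bar H(x_{t+1}-x_t)$, where $\bar H$ is the average of $-\nabla^2U_{t+1}$ on $[x_t,x_{t+1}]$. As $\bar H$ has the same limit as $H_t$, we obtain $|x_{t+1}-x_t|=O(|g_t|(1+|\xi_t|))$. Then (1), (3), (4) and (8) give $\bar H-H_t=O(\eta_t(1+|\xi_t|))$, which proves (9).

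On the same segment, (5) bounds $|\nabla^3w_{t+1}|$ by $C(\sqrt{a_t}+\sqrt{v_t}+|x_{t+1}-x_t|)$. Expanding $\nabla w_{t+1}$ and $w_{t+1}$ around $x_t$, and inserting (9) and (13), proves (10) and (11). ∎

Fix a constant $K\ge1$, and then $a_*\le1$ small enough in terms of $K$ and $d$. We call round $t$ **regular** if:

- $\nabla U_t(x_t)=0$, $\ K^{-1}I\preceq H_t\preceq KI$, and $a_t,v_t\le a_*$;
- the $C^3$ norms of $\mu_t,U_t,\psi_t$ are at most $K$, and $\|\psi_t-\psi_{t-1}\|_{C^2}\le Kv_{t-1}$;
- (9)–(11) hold with constant $K$ for the step from $t-1$ to $t$.

Regularity of round $t$ is $\mathcal F_t$-measurable. Almost surely on $\mathcal A$, there is an integer $K$ for which all late rounds are regular. Constants may now depend on $K$, but not on $a_*$.

We always stop at the first irregular round. When we estimate sums of increments, we replace the remainders in (9) and (10) by zero on the step leading to that round. The remainder bounds then hold surely, and no earlier value is changed.

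### 4.3 Analysis of the trap

We begin with a scalar recursion, and use Lenglart's inequality [10] in the following form. Let $X\ge0$ be adapted and let $V\ge0$ be predictable and nondecreasing, with $\mathbb EX_\tau\le\mathbb EV_\tau$ for all bounded stopping times $\tau$. Then $\mathbb E\sup X^q\le\frac{2-q}{1-q}\mathbb E\sup V^q$ for $0<q<1$.

**Lemma 4.** *Fix $p\in(0,1)$. Let $h>0$ be small enough in terms of $p$ and $K$, let $0<z\le2K$, and let $S=\ell\lceil1/h\rceil$ for an integer $\ell\ge1$. Suppose that an adapted real sequence satisfies*
$$u_{s+1}=(\theta_s+\sqrt h\,z\,\xi_s)u_s+\zeta_s,\qquad|\mathbb E_s\zeta_s|\le h\beta_s,\qquad\mathbb E_s\zeta_s^2\le h\beta_s^2,$$
*where $\theta_s\in[\frac12,1]$ and $\beta_s$ are $\mathcal F_s$-measurable. Put $W=(\sum_{s<S}h\beta_s^2)^{1/2}$. Then, with $c,C$ depending only on $p$ and $K$,*
$$\mathbb E_0|u_S|^p\le e^{-cz^2\ell}|u_0|^p+C\ell\,\mathbb E_0W^p,\qquad\mathbb E_0\max_{s\le S}|u_s|^p\le C\ell|u_0|^p+C\ell^2\,\mathbb E_0W^p .$$

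*Proof.* Consider one interval of $\lceil1/h\rceil$ steps. Write $u=u'+u''$, where $u'$ solves the recursion without $\zeta$ and $u''$ starts at zero. Since $\mathbb E|1+y\xi|^p=1-\frac12p(1-p)y^2+O(|y|^3)$, the $p$-th moment of $u'$ contracts by $e^{-cz^2}$ over the interval.

Both $u$ and $u''$ satisfy $\mathbb E_su_{s+1}^2\le(1+Ch)u_s^2+Ch\beta_s^2$. Apply Lenglart's inequality to $(1+Ch)^{-s}u_s^2$ with $q=p/2$, and likewise to $u''$. On the interval, this gives
$$\mathbb E_0\max|u''|^p\le C\,\mathbb E_0W^p,\qquad\mathbb E_0\max|u|^p\le C\,\mathbb E_0\big(|u_{\rm start}|^p+W^p\big).$$
Now use $|u|^p\le|u'|^p+|u''|^p$ and iterate over the $\ell$ intervals. ∎

The next lemma is the main step. Put $\kappa=600^{-d-1}$.

**Lemma 5.** *There is $n_0=n_0(K)$ with the following property. Let $n\ge n_0$, and let $t$ be a stopping time at which the round is regular and $v_t\le a_t^2/n$. With conditional probability at least $1-n^{-\kappa}$, either some later round is irregular, or some $t'>t$ satisfies*
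$$a_{t'}\ge(1-n^{-\kappa})a_t\qquad\text{and}\qquad v_{t'}\le a_{t'}^2/(2n).$$

*Proof.* Shift time so that $t=0$, condition on $\mathcal F_0$, and write $a=a_0$ and $h=a^2$.

**Step 1: scales and stopping.** Let $\delta_j=n^{-600^{j-d-1}}$. One of the $d+1$ intervals $(\delta_{j+1},\delta_j)$, $0\le j\le d$, contains no eigenvalue of $G_0(x_0)/a$. For that $j$, set
$$\delta=\delta_j\le n^{-\kappa},\qquad\Lambda=\delta^{100},\qquad\ell=\lceil\delta^{-3}\rceil,\qquad p=1-\kappa/3 .$$
Every eigenvalue is at least $\delta$ or at most $\Lambda^6$, and $1/n\le\Lambda^6$. Let $P$ be the orthogonal projection onto the eigenspaces of the small eigenvalues, and put $G^\circ=(I-P)G_0(x_0)/a$. We call the range of $P$ the slow directions. Define
$$\hat x_s=\frac{x_s-x_0}{\sqrt a},\qquad\hat g_s=\frac{g_s}{a^{3/2}},\qquad A_s=\frac{M_sH_s^{-1}}a,\qquad\omega_s=|\hat g_s|+\frac{\eta_s}a .$$

Divide time into blocks $I_k=[s_k,s_{k+1}]$, where $s_k=k\ell\lceil1/h\rceil$. Let $\tau$ be the first $s$ at which one of the following holds:

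- (a) $s=\lceil n^3/h\rceil$, or round $s$ is irregular;
- (b) $|P\nabla(\mu_s-\mu_0)(x_0)|>\Lambda^2\sqrt a$;
- (c) $\|\mu_s-\mu_{s_k}\|>\Lambda^{1/4}$ for a block $I_k$ containing $s$;
- (d) $\sum_{i<s}h|\hat g_i|^2>\Lambda^2$;
- (e) $|\hat x_s|>\Lambda$.

We shall show that, with probability at least $1-\delta$, (a) holds at $\tau$. In Steps 1–4, all sums and maxima are restricted to times before $\tau$.

Let $\mathcal B$ be the set of points of $D$ within distance $\Lambda\sqrt a$ of $x_0$. By (5), $\sigma_{s,1}\le C\sqrt a$ and $\sigma_{s,0}\le C\Lambda a$ on $\mathcal B$. With (4), (8) and (d), this gives
$$|\hat g_0|\le\Lambda^3,\quad v_s\le C\Lambda^2h,\quad\omega_s\le C\Lambda,\quad\sum h|\hat g_s|^2\le C\Lambda^2,\quad\sum h\omega_s^2\le C.\tag{14}$$

The trace of $G_0(x_0)-G_s(x_0)$ is $\sum_{i<s}|\nabla e_i(x_0)|^2$. It is at most $C\Lambda^2a$, because $|\nabla e_i(x_0)|\le|g_i|+C\eta_i\Lambda\sqrt a$. Hence, on $\mathcal B$,
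$$G_s/a=G^\circ+O(\Lambda),\qquad\tfrac12\nabla^2w_s/a=G^\circ+O(\Lambda).\tag{15}$$
With $\theta_s=1/(1+v_s)$, equations (9) and (10) become
$$\hat x_{s+1}=\hat x_s+\sqrt h\,\xi_sH_s^{-1}\hat g_s+O(h\omega_s|\hat g_s|\Xi_s),\tag{16}$$
$$\hat g_{s+1}=\theta_s\hat g_s+\sqrt h\,\xi_sA_s\hat g_s+O(h\omega_s|\hat g_s|\Xi_s).\tag{17}$$

The martingale in (b) has second moment at most $d\Lambda^6a$. By Doob's inequality, (b) occurs with probability at most $d\Lambda^2$. For (c), the Burkholder–Davis–Gundy inequality in $\mathbb H$ bounds the fourth moment of the stopped maximum over $I_k$ by $C\ell\Lambda^2\,\mathbb E\sum_{I_k}\eta_s^2$. Summing over blocks, (c) occurs with probability at most $C\ell\Lambda$.

**Step 2: the slow directions.** We have $|\nabla w_s(x_0)|\le2\sqrt{av_0}\le2\Lambda^3a^{3/2}$. Integrating (15) from $x_0$ to $x_s$ therefore gives $\hat g_s=G^\circ\hat x_s+O(\Lambda^2)$, so
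$$|(I-P)\hat x_s|\le C\delta^{-1}(|\hat g_s|+\Lambda^2).$$

Let $\bar H$ be the average of $-\nabla^2U_s$ on $[x_0,x_s]$, so that $\bar H\succeq I/(2K)$. Then $\bar H(x_s-x_0)=\nabla(U_s-U_0)(x_0)$. The bonuses contribute $O(\sqrt{av_0})$ to the right side, so (b) gives $|P\bar H\hat x_s|\le C\Lambda^2$. Taking the inner product with $P\hat x_s$ yields $|P\hat x_s|\le C\Lambda^2+C|(I-P)\hat x_s|$. Thus
$$|\hat x_s|\le C\delta^{-1}(|\hat g_s|+\Lambda^2).$$

Now $|Pg_s|\le C|P\nabla e_s(x_0)|+C\eta_s|x_s-x_0|$, and $\sum|P\nabla e_s(x_0)|^2\le d\Lambda^6a$. Using (4), (14) and $\eta_s^2\le Ch\Lambda^2$, we get
$$\sum h|P\hat g_s|^2\le C\Lambda^6+C\delta^{-2}\sum\eta_s^2(|\hat g_s|^2+\Lambda^4)\le C\delta^{-2}\Lambda^4.\tag{18}$$

Put $Z_k=\max_{I_k}|P\hat g_s|$. By (15), $|PA_s|\le C\Lambda$. So (17), Doob's inequality and Cauchy–Schwarz bound the expected squared oscillation of $P\hat g$ on $I_k$ by $C\ell\Lambda^2\,\mathbb E\sum_{I_k}h|\hat g_s|^2$.

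On a block completed before $\tau$, the minimum of $|P\hat g_s|^2$ is at most $\sum_{I_k}h|P\hat g_s|^2$. The one incomplete block starts at time zero or at the end of a completed block. Hence (14) and (18) give
$$\mathbb E\sum_kZ_k^2\le C\ell\Lambda^4.\tag{19}$$

**Step 3: variation of $A_s$.** We claim that, for $i\le s<\tau$,
$$|A_s-A_i|\le C\Big(|\hat x_s-\hat x_i|+\|\mu_s-\mu_i\|+\sum_{j=i}^sh\omega_j\Big).\tag{20}$$
On $\mathcal B$ we have $|\nabla^3w_s|\le C\sqrt a$, and
$$|e_j|\le Ca^2,\qquad|\nabla e_j|\le Ca^{3/2}\omega_j,\qquad|\nabla^2e_j|\le Ca\omega_j .$$
It follows that $|\nabla^2(e_j^2)|\le Cah\omega_j$. Since $w_s=w_i-\sum_{j=i}^{s-1}e_j^2$, the right side of (20) bounds $|M_s-M_i|/a$.

It also bounds $|H_s-H_i|$. This follows from (12), the bound $|\psi_s'(v_s)-\psi_i'(v_i)|\le C\sum_{j=i}^sv_j$, and $av_j+|g_j|^2\le Ch\omega_j$. The claim is proved.

Set $\Omega_k=\max_{I_k}|A_s-A_{s_k}|+(\sum_{I_k}h\omega_s^2)^{1/2}$. Then
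$$\Omega_k\le C\Lambda^{1/4},\qquad\mathbb E\sum_k\Omega_k^2\le C\ell.\tag{21}$$
The first bound follows from (14), (20), (c) and (e). The second follows from (14), (20), Cauchy–Schwarz, and Doob's inequality applied to (1) and (16).

**Step 4: the fast directions.** Conjugation by $H_s^{1/2}$ makes both $A_s$ and $G^\circ H_s^{-1}$ symmetric. By (15), the eigenvalues of $A_s$ lie in $[-C\Lambda,C\Lambda]\cup[\delta/(2K),2K]$.

For any of these matrices $A$, let $\Pi(A)$ be the spectral projection for the first interval. Integrating resolvents over the circle of radius $\delta/(4K)$ centered at zero gives
$$|\Pi(A)-\Pi(A')|\le C\delta^{-1}|A-A'|.\tag{22}$$
Write $\Pi_k=\Pi(A_{s_k})$, and define
$$F_k=|(I-\Pi_k)\hat g_{s_k}|,\qquad\bar F_k=\max_{I_k}|(I-\Pi_k)\hat g_s|,\qquad Y_k=\max_{I_k}|\hat g_s|.$$
All block quantities are zero if $s_k\ge\tau$.

The projection $\Pi(G^\circ H_{s_k}^{-1})$ is bounded and vanishes on $\ker P$. By (15) and (22), $|\Pi_ky|\le C|Py|+C\delta^{-1}\Lambda|y|$ for every vector $y$. Therefore
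$$Y_k\le2\bar F_k+CZ_k.\tag{23}$$

On $I_k$, express (17) in an eigenbasis of $A_{s_k}$ with condition number at most $K$. Each coordinate with eigenvalue $z\ge\delta/(2K)$ satisfies Lemma 4 with
$$\beta_s=C|\hat g_s|\big(|A_s-A_{s_k}|+\omega_s\big).$$
From time $\tau$ on, we continue that recursion with $\theta_s=1$ and $\zeta_s=\beta_s=0$. Then $W\le C\sqrt\ell\,\Omega_kY_k$.

The contraction factor is at most $e^{-c/\delta}$, which absorbs the constant lost in changing basis. By (22), replacing $\Pi_k$ by $\Pi_{k+1}$ at the end of the block costs at most $C\delta^{-1}\Omega_kY_k$. We obtain
$$\mathbb EF_{k+1}^p\le\tfrac12\mathbb EF_k^p+C\ell^2\,\mathbb E(\Omega_kY_k)^p,\qquad\mathbb E\bar F_k^p\le C\ell\,\mathbb EF_k^p+C\ell^3\,\mathbb E(\Omega_kY_k)^p .$$

Let $\Phi=\sum_k\mathbb E\bar F_k^p$, which is finite. Summing over $k$ and using (21) and (23),
$$\Phi\le C\ell^3\Big(\Lambda^{3p}+\Lambda^{p/4}\Phi+\sum_k\mathbb E(\Omega_kZ_k)^p\Big).$$
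The middle term can be absorbed on the left, since $\ell^3\Lambda^{p/4}\le C\delta^{10}$. There are at most $n^3$ blocks, and $n^{3(1-p)}=n^\kappa\le\delta^{-1}$. By Hölder's inequality, (19) and (21), the last sum is at most $\delta^{-1}(C\ell^2\Lambda^4)^{p/2}$. Hence
$$\Phi\le C\delta^{-13}\Lambda^{2p}.\tag{24}$$

**Step 5: conclusion.** By Markov's inequality, (19) and (24), with probability at least $1-C\delta^{20}$ we have both $\sum\bar F_k^p\le\Lambda^{1.6p}$ and $\sum Z_k^2\le\Lambda^{3.2}$. On this event,
$$\sum_{s<\tau}h|\hat g_s|^2\le C\ell\sum_kY_k^2\le C\ell\Lambda^{3.2}\le\Lambda^3,$$
so (d) does not occur.

For (e), stop (16) just before $\sum h|\hat g_s|^2$ would exceed $\Lambda^3$. By Doob's inequality and (14), the maximum of the stopped sequence $|\hat x_s|$ has mean at most $C\Lambda^{3/2}$. So (e) adds a probability of at most $C\Lambda^{1/2}$.

For $n_0$ large, (a) therefore holds at $\tau$ with probability at least $1-\delta$. Suppose that it holds and that no round is irregular, so that $\tau=\lceil n^3/h\rceil$. By (15), $a_s\ge(1-\delta)a$ for all $s<\tau$. Taylor's formula at $x_0$ gives
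$$\sum_{s<\tau}e_s(x_s)^2\le C\sum_{s<\tau}\big(e_s(x_0)^2+a|\nabla e_s(x_0)|^2+a^2\eta_s^2\big)\le Ca^2 .$$
Since $e_s(x_s)=v_s/\sqrt{1+v_s}$, some $1\le s<\tau$ has $v_s\le Ca^2n^{-3/2}\le a_s^2/(2n)$. ∎

### 4.4 Reaching the trap

It remains to treat runs on which $v_t/a_t^2$ stays away from zero. If this ratio is bounded, a stretch of slightly low observations leads into the trap.

**Lemma 6.** *For all $J,n\ge1$ there are $\epsilon,\pi>0$ with the following property. Suppose that round $t$ is regular, $v_t\le Ja_t^2$ and $a_t+b_t\le\epsilon$. Then, with conditional probability at least $\pi$, some round $s\ge t$ is irregular or satisfies $v_s\le a_s^2/n$.*

*Proof.* Again take $t=0$ and $a=a_0$. Constants may depend on $J$. We choose $m$ large, and then $\epsilon$ small. Put $N=\lceil m/a^2\rceil$, and let $\mathbb Q$ be the law under which the first $N$ innovations have mean $-ma$ and variance one. Its density has second moment $e^{Nm^2a^2}\le e^{2m^3}$. By Cauchy–Schwarz, it suffices to prove that the event has $\mathbb Q$-probability at least $1/2$.

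Stop at time $N$, at an irregular round, when $v_s>4Ja^2$, or when $|x_s-x_0|>m^3\sqrt a$. Within that distance of $x_0$, (5) gives $\sigma_{s,2}\le\epsilon':=b_0+Cm^3\sqrt a$. For $\epsilon$ small, before stopping we therefore have
$$a_s\le2a,\qquad\eta_s\le Ca,\qquad|g_s|\le Ca^{3/2}.$$

If round $s+1$ is regular, (11) gives
$$v_{s+1}\le\frac{v_s}{1+v_s}+2\xi_sg_s^\top H_s^{-1}g_s+Ca|g_s|^2\Xi_s .$$
For $C$ large, the right side is nonnegative for every $\xi_s$, because $|g_s|^2\le2av_s$. For $m$ large and $ma\le1$, its conditional $\mathbb Q$-mean is at most $v_s-v_s^2/2-ma|g_s|^2/K$. So the stopped process
$$v_s\mathbf 1\{s\text{ is regular}\}+\sum_{i<s}\big(v_i^2/2+ma|g_i|^2/K\big)$$
is a nonnegative $\mathbb Q$-supermartingale. With probability at least $3/4$, it never exceeds $4Ja^2$.

By (9), the maximal stopped displacement has $\mathbb Q$-mean at most $C(\sqrt N+Nma)a^{3/2}\le Cm^2\sqrt a$. It exceeds $m^3\sqrt a$ with probability at most $1/4$.

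Thus, with $\mathbb Q$-probability at least $1/2$, either a round is irregular, or we reach time $N$ with
$$\sum_{s<N}v_s^2\le8Ja^2,\qquad\sum_{s<N}|g_s|^2\le Ca/m .$$
In the second case, (5) gives
$$\sum_{s<N}|\nabla e_s(x_0)|^2\le Ca/m+Cm^7\epsilon'^2a,\qquad|\sigma_{s,1}(x_s)-\sigma_{s,1}(x_0)|\le\epsilon'm^3\sqrt a .$$
Hence $a_s\ge a/2$ for all $s<N$. Some such $s$ has $v_s\le a^2\sqrt{8J/m}\le a_s^2/n$. ∎

If instead the ratio tends to infinity, the queries converge too fast to learn the Hessian.

**Lemma 7.** $\Pr[\mathcal A,\ v_t/a_t^2\to\infty]=0$.

*Proof.* Fix $K$ and a small $\epsilon>0$. Consider the conditions that round $t$ is regular, that $tv_t\ge0.99$, and that $a_t^2/v_t+a_t+b_t+v_t\le\epsilon$. By Lemmas 2 and 3, on the event in question they eventually hold for some $K$.

Under these conditions, (8) gives $|M_t|\le2\sqrt{\epsilon v_t}$, and the remainder in (10) is at most $C\sqrt\epsilon\,v_t|g_t|\Xi_t$. For $\epsilon$ small,
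$$\mathbb E_t\big[|g_{t+1}|^2\mathbf 1\{t+1\text{ is regular}\}\big]\le(1-1.9v_t)|g_t|^2\le(1-1.88/t)|g_t|^2 .$$
Start $t^{1.8}|g_t|^2$ at any fixed time, and set it to zero from the first time the conditions fail. The result is a nonnegative supermartingale. Hence $|g_t|=O(t^{-0.9})$ almost surely on our event.

By (9), the series $\sum t^{0.3}(x_{t+1}-x_t)$ then converges. Indeed, its martingale part has finite predictable quadratic variation, and its remainder converges absolutely by (4) and Cauchy–Schwarz. Summation by parts gives $|x_t-x_\infty|=o(t^{-0.3})$. So $\sum|x_t-x_\infty|^4<\infty$, contradicting Lemma 2. ∎

**Proof of Theorem 1.** Fix integers $K$ and $t_0$, and let $E$ be the part of $\mathcal A$ on which every round from $t_0$ on is regular. It suffices to show that $\Pr[E]=0$. We use Lévy's zero–one law: for $B\in\mathcal F_\infty$, $\Pr[B\mid\mathcal F_t]\to1$ almost surely on $B$.

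Choose $n\ge n_0$ with $\sum_{j\ge0}(2^jn)^{-\kappa}\le1/2$. Suppose that a round $t\ge t_0$ is regular and has $v_t\le a_t^2/n$. Apply Lemma 5 successively with $n,2n,4n,\dots$, restarting each time at the first round $t'$ that it provides. With conditional probability at least $1/2$, either some round is irregular or $\limsup_sa_s\ge a_t/2>0$. Both outcomes are incompatible with $E$, so $\Pr[E\mid\mathcal F_t]\le1/2$. By Lévy's law, almost surely on $E$ there are only finitely many such $t$.

Up to a null set, $E$ is therefore the union over $t_1\ge t_0$ of the events
$$E'=E\cap\{v_t>a_t^2/n\text{ for all }t\ge t_1\}.$$
Fix an integer $J$. On $E'$ we have $a_t+b_t\to0$, so Lemma 6 gives $\Pr[E'\mid\mathcal F_t]\le1-\pi$ at every late round with $v_t\le Ja_t^2$. By Lévy's law, there are only finitely many of these rounds. Thus $v_t/a_t^2\to\infty$ almost surely on $E'$, and Lemma 7 gives $\Pr[E']=0$. This proves part 1.

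By Lemma 1, $r_t$ converges. If its limit is zero, then $x_t\to x^\star$, because the maximizer is unique. Part 1 excludes this when $x^\star$ is interior. ∎

### 4.5 Analysis of the larger bonuses

**Proof of Theorem 2.** We return to the original units.

For part 1, rule (2) gives $\lambda_tv_t\ge\frac12\lambda_t\sigma_t^2(x)-2\|\mu_t\|_\infty$ for every $x\in\mathcal X$. Since $v_t\to0$ and $\lambda_t\to\infty$, the function $\sigma_\infty$ vanishes on $\mathcal X$. Hence $\mu_t\to f$ uniformly there. Rule (2) also gives
$$r_t\le2\sup_{\mathcal X}|f-\mu_t|+\lambda_tv_t .$$
By (4), $\sum v_t^2<\infty$, so $\sum_{t\le T}v_t=o(\sqrt T)$. It follows that $R_T=o(T)$.

For part 2, $r_t$ converges by Lemma 1. Every accumulation point $x$ of the queries maximizes $U_\infty=\mu_\infty+\lambda\sigma_\infty^q$, and $f(x)=U_\infty(x)$. As $\sigma_\infty^q\ge\sigma_\infty^2$, for every $L>0$ we get
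$$r_\infty\le\sup_{\mathcal X}(f-\mu_\infty-L\sigma_\infty)+\frac{L^2}{4\lambda}.$$
Take $L^2=2(d+1)\log\lambda$ and a net of mesh $1/\lambda$ with $O(\lambda^d)$ points. Given $\mathcal F_\infty$, the expected positive part of the maximum over the net is at most $C\lambda^de^{-L^2/2}=C/\lambda$. By (A1) and (5), the expected discretization error is at most $C(1+L)/\lambda$. This proves the bound on $\mathbb Er_\infty$.

Now let $q<2$, and let $x$ be an interior accumulation point. The inequality $U_\infty(x+u)+U_\infty(x-u)\le2U_\infty(x)$ gives $\sigma_\infty^q(x+u)=O(|u|^2)$. Hence $\sigma_\infty(x+u)=o(|u|)$, which means that $\sigma_{\infty,1}(x)=0$. The point $x$ also maximizes $\mu_\infty$, so $\nabla f(x)=\nabla\mu_\infty(x)=0$.

When $x^\star$ is interior, let $\Gamma$ be the minimum of $f(x^\star)-f$ over the boundary and the other critical points. It is positive, because $x^\star$ is the unique maximizer and is nondegenerate. It does not depend on $\lambda$. We have shown that $r_\infty=0$ or $r_\infty\ge\Gamma$. Since $\mathbb Er_\infty\to0$, the probability of the second case tends to zero. ∎

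Corollary 1 follows from Theorem 1. Corollary 2 follows from Theorem 1 and part 1 of Theorem 2, since its hypotheses give $\lambda_t=O(\log t)$.

## 5 Practical considerations

**Calibration of the weight.** No fixed $\alpha$ makes GP-MI consistent at an interior maximizer. Its bonus is comparable to $\frac12\sqrt{\alpha/\widehat\gamma_{t-1}}\,\sigma_t^2$. By Theorem 2, consistency is restored by any schedule $\alpha_t=O(t)$ with $\alpha_t/\widehat\gamma_{t-1}\to\infty$.

**Finite experiments.** The limiting slope $r_\infty$ is positive but may be small. For the variance bonus, its mean is $O(\lambda^{-1}\log\lambda)$. Theorem 1 is therefore compatible with the good finite-horizon results reported in [3].

**Scope.** The proof requires positive noise, a continuous domain and exact maximization of the acquisition function. It does not cover maximizers on the boundary, or Matérn kernels with $\nu\le3+d/2$.

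## 6 Conclusion

On a smooth Gaussian process observed with noise, a bounded information bonus almost surely fails to find an interior maximum, in every dimension. The failure reported for GP-MI in [3] thus occurs on almost every run with an interior maximizer, and it is shared by the greedy rule and by information gain bonuses with any fixed weight. For regularly increasing weights, the regret is sublinear precisely when the weight diverges.
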